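# Tight step-size limits for generalized Nash equilibrium learning via the preconditioned forward-backward flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the step sizes can be in the continuous-time algorithm of Krilašević and Grammatico for generalized Nash equilibrium (GNE) learning. The games have a $\mu$-strongly monotone, $\ell$-Lipschitz pseudo-gradient and strictly feasible coupling constraints $Au\le b$. The algorithm starts within the local constraints, with nonnegative multipliers. First, we prove that with exact gradients it converges for all positive step sizes. Second, for agent step $\gamma$ and coordinator step $\gamma_0$, we construct games in which a gradient error of size $\delta$ keeps the decisions permanently at a distance of order at least
$$\frac{\delta}{\mu}\Big(1+(\gamma\mu)^{\frac12+\frac1\pi\arccos\frac\mu\ell}+\gamma\|A\|\sqrt{\gamma_0\mu}\Big)$$
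from the equilibrium. The dimension of these games depends on the step sizes. Third, we prove a matching upper bound in the root-mean-square sense, with constants that depend only on $\ell/\mu$. Finally, we quantify the time-scale separation that suffices for stable dynamical agents.

## 1 Introduction

Self-interested agents that share a resource, such as vehicles on a charging network or turbines in a wind farm, are commonly modeled as players of a game with coupling constraints [2]. When the cost functions are unknown, the agents steer toward an equilibrium with gradients estimated from measurements. They must then choose step sizes. The usual convergence conditions involve constants of the whole game, which an agent with only cost measurements is unlikely to know. It is therefore useful to know whether these conditions are needed, and what is lost when they are violated.

*Literature review:* Krilašević and Grammatico [1] propose a semi-decentralized flow with projections onto fixed sets, in which a coordinator uses both the decisions and their derivatives. They combine it with extremum seeking and extend it to dynamical agents. All three of their theorems ask for sufficiently small step sizes.

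The restriction comes from viewing the flow as a preconditioned forward-backward method [3], [4], [5]. For a common agent step $\gamma$, the preconditioner is positive definite only if $\gamma\gamma_0\|A\|^2<1$. For the related Chambolle–Pock iteration, this bound has been enlarged by a constant factor [6]. The continuous-time analysis in [7] also relies on positive semidefinite metrics. Without coupling constraints, smallness is known to be unnecessary, since the projection direction decreases Fukushima's regularized gap function for every step size [8]. That function is one ingredient of our analysis.

Robustness of primal-dual flows is usually studied through input-to-state stability. Results are available for equality constraints [9], for regularized Lagrangians with small step sizes [10], and for quadratic games [11]. They give upper bounds on the effect of errors. To the best of our knowledge, neither convergence nor the worst-case effect of errors is known for the flow in [1] with arbitrary step sizes.

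Our upper bound uses the multipliers of Zames and Falb [12]. Our main example follows the idea of fitting a monotone nonlinearity to a prescribed periodic orbit [13], in a space of high dimension [14].

*Contribution:* We show how far the step-size conditions in [1] can be relaxed, for strongly monotone Lipschitz games under Slater's condition.

- With exact gradients, they can be removed. The flow converges even if the preconditioner is indefinite (Theorem 1).
- With inexact gradients, they cannot. We construct periodic errors that the projections turn into a persistent deviation, much larger than the error itself (Theorem 2).
- These examples are optimal in the root-mean-square sense for every choice of step sizes, up to a factor that depends only on $\ell/\mu$ (Theorem 3).

We also give a sufficient time-scale separation for dynamical agents (Theorem 4). Throughout, the gradient error is an arbitrary bounded signal. We do not analyze the estimator in [1], nor claim that it generates the worst-case errors.

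*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm, and $\|x\|_M^2:=x^\top Mx$. The projection onto a closed convex set $S$ is $\mathrm{proj}_S$, and $\mathrm i$ is the imaginary unit. For a signal $y$,
$$\|y\|_{\rm rms}^2:=\limsup_{T\to\infty}\frac1T\int_0^T\|y(t)\|^2dt .$$
The letters $c,C$ denote positive constants that depend only on $\ell/\mu$ and may change from line to line.

## 2 Multi-agent games with coupling constraints

Each agent $i\in\{1,\dots,N\}$ solves
$$\min_{u_i\in\Omega_i}J_i(u_i,u_{-i})\quad\text{s.t.}\quad Au\le b, \tag{1}$$
where $u=\mathrm{col}(u_1,\dots,u_N)\in\mathbb R^m$ and $A\in\mathbb R^{q\times m}$. Let $\Omega:=\Omega_1\times\dots\times\Omega_N$, and let $F(u):=\mathrm{col}((\nabla_{u_i}J_i(u))_i)$ be the pseudo-gradient.

**Standing Assumption 1 (Constraints).** Each $\Omega_i$ is closed and convex, $\|A\|\le a$, and some $\hat u\in\Omega$ satisfies $A\hat u<b$.

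**Standing Assumption 2 (Monotonicity).** $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz continuous on $\mathbb R^m$, where $0<\mu\le\ell$.

The game then has a unique variational GNE (v-GNE) $u^*\in\Omega$ [2]. It is characterized by the existence of $\lambda^*\ge0$ such that
$$\langle F(u^*)+A^\top\lambda^*,u-u^*\rangle\ge0\ \ \forall u\in\Omega,\qquad Au^*\le b,\qquad\langle\lambda^*,b-Au^*\rangle=0. \tag{2}$$
We call the game *potential* if $F$ is a gradient.

Given step sizes $\gamma_0,\gamma_1,\dots,\gamma_N>0$, let $\Gamma:=\mathrm{diag}(\gamma_1I,\dots,\gamma_NI)$ and $\gamma:=\max_{i\ge1}\gamma_i$. The algorithms in [1] take the form
$$\begin{aligned}\dot u&=-u+\mathrm{proj}_\Omega\big(u-\Gamma(F(u)+e+A^\top\lambda)\big),\\ \dot\lambda&=-\lambda+\mathrm{proj}_{\ge0}\big(\lambda+\gamma_0(Au-b+2A\dot u)\big).\end{aligned}\tag{3}$$
The gradient-based algorithm has $e=0$. The data-driven one has $e=\hat\theta^1-F(u)-\Gamma^{-1}d$, where $\hat\theta^1$ is the gradient estimate and $d$ is the dither.

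**Standing Assumption 3 (Signals).** The error $e$ is measurable and bounded, $u(0)\in\Omega$, and $\lambda(0)\ge0$.

After substituting the first line of (3) into the second, the right-hand side is globally Lipschitz in the state. Solutions thus exist for all times. By convexity, they remain in $\Omega\times\mathbb R^q_{\ge0}$.

## 3 Step-size limits for static agents

### 3.1 Gradient-based case

With exact information, no step size needs to be tuned.

**Theorem 1 (v-GNE seeking with arbitrary steps).** *Let the Standing Assumptions hold and let $e=0$. For all $\gamma_0,\dots,\gamma_N>0$, the solution to (3) converges to a pair $(u^*,\lambda^*)$ that satisfies (2).*

*Proof.* See Appendix A. ∎

### 3.2 Data-driven case

Let us define
$$\mathcal G_p:=\frac1\mu\Big(1+(\gamma\mu)^p+\gamma a\sqrt{\gamma_0\mu}\Big),\qquad p:=\frac12+\frac1\pi\arccos\frac\mu\ell . \tag{4}$$
The exponent $p$ equals $\frac12$, $\frac34$ and $\frac56$ for $\ell/\mu=1$, $\sqrt2$ and $2$, respectively. It tends to $1$ as $\ell/\mu\to\infty$. Our main result is that errors can be amplified by the factor $\mathcal G_p$.

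**Theorem 2 (Lower bound).** *For all $\gamma,\gamma_0,a,\delta>0$ and $0<\mu\le\ell$, there exist a game with quadratic costs, a periodic error with $\|e(t)\|\le\delta$, and a periodic solution to (3) with $\gamma_1=\dots=\gamma_N=\gamma$, such that the Standing Assumptions hold and*
$$\|u(t)-u^*\|\ge c\,\mathcal G_p\,\delta\qquad\text{for all }t\ge0 .$$
*With $\mathcal G_{1/2}$ in place of $\mathcal G_p$, the game can be chosen potential. In both cases, the dimensions $m$ and $q$ depend on the parameters.*

*Proof.* See Appendix B. ∎

No game does worse on average.

**Theorem 3 (Matching upper bound).** *Let the Standing Assumptions hold. For all $\gamma_0,\dots,\gamma_N>0$, the solution to (3) is bounded and*
$$\|u-u^*\|_{\rm rms}\le C\,\mathcal G_p\,\|e\|_{\rm rms}.$$
*For potential games, the same holds with $\mathcal G_{1/2}$.*

*Proof.* See Appendix C. ∎

**Remark 1.** For fixed $\ell/\mu$, the worst-case gain is of order $1/\mu$ if and only if $\gamma\mu=O(1)$ and $\gamma^2\gamma_0\mu a^2=O(1)$. For small $\gamma$, the coordinator may thus exceed the classical limit $1/(\gamma a^2)$ by a factor of order $1/(\gamma\mu)$, and by no more.

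**Remark 2.** Amplification requires fast errors. If $e$ is Lipschitz in time, then $\mu^2\|u-u^*\|_{\rm rms}^2\le\|e\|_{\rm rms}^2+4\|\dot e\|_{\rm rms}^2$ for all step sizes (Appendix A).

## 4 Step-size limits for dynamical agents

Now let the agents have dynamics $\epsilon\dot x=f(x,u)$ with steady-state mapping $\pi$. Their transient $z:=x-\pi(u)$ contributes to the gradient error.

**Assumption 1 (Stable agents).** The closed-loop solution exists for all $t\ge0$, and $z$ is bounded. There are constants $\kappa,L_1,L_2>0$ and $\delta\ge0$, and a locally absolutely continuous function $W\ge0$, such that
$$\dot W\le-\frac\kappa\epsilon\|z\|^2+L_1\|z\|\|\dot u\|,\qquad\|e\|\le\delta+L_2\|z\|. \tag{5}$$

The first inequality is the one derived in [1, App. C] from exponential stability of the agents. The second is a hypothesis on the gradient estimate. Let us define
$$R^2:=\frac{1+4(1+\gamma\ell)^2}{\mu^2}+\frac{8\gamma^2\gamma_0a^2}{\mu}. \tag{6}$$

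**Theorem 4 (Dynamical agents).** *Let the Standing Assumptions and Assumption 1 hold. For all step sizes, if $\epsilon\le\kappa/(L_1L_2R)$, then $\|u-u^*\|_{\rm rms}\le C\mathcal G_p\delta$ and $\|z\|_{\rm rms}\le\delta/L_2$.*

*Proof.* See Appendix D. ∎

## 5 Illustrative examples

The first two games below are those behind Theorem 2. The third shows the limit of Theorem 4. We write $\sigma:=\sqrt{\ell^2-\mu^2}$.

### 5.1 Rectification by the coordinator

Consider $q$ scalar agents with $J_i=\frac\mu2u_i^2$ and $\Omega_i=\mathbb R$. Let $b=0$ and $A=aO$, where $O$ is any orthogonal matrix. The v-GNE is $u^*=0$.

A fast error barely moves $u$, but it reaches the coordinator through $2A\dot u$. The projection clips the negative part of this ripple. The multipliers therefore stay positive and push the agents away from $u^*$. The worst duty cycle yields the last term in (4).

### 5.2 Rectification by the local constraints

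Identify $\mathbb C^{2n}$ with $\mathbb R^{4n}$, and let $S$ be multiplication by $-\mathrm i$. Consider two agents with $A=0$, $b=1$ and
$$J_1=\tfrac\mu2\|u_1\|^2+\sigma\langle u_1,Su_2\rangle,\qquad J_2=\tfrac\mu2\|u_2\|^2-\sigma\langle u_1,Su_2\rangle .$$
Then $F(u)=\mu u+\sigma\,\mathrm{col}(Su_2,Su_1)$. Since $S$ is skew-symmetric and orthogonal, $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz.

The set $\Omega_1=\Omega_2$ is the convex hull of a closed trigonometric curve. Its boundary transfers energy from high harmonics to low ones. For $\gamma\mu\ge1$, a zero-mean sum of sinusoids of size $\mu(\gamma\mu)^{-p}$ then sustains an orbit of unit order.

### 5.3 Agents with first-order lags

Let $\ell>\mu$. Consider two unconstrained scalar agents with $J_1=\frac\mu2u_1^2+\sigma u_1u_2$ and $J_2=\frac\mu2u_2^2-\sigma u_1u_2$. Let $\epsilon\dot x=u-x$, and let the agents use $F(x)$ in place of $F(u)$. Then (5) holds with $W=\frac12\|z\|^2$, $\kappa=L_1=1$, $L_2=\ell$ and $\delta=0$.

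If $\gamma\ell\ge1$ and $\gamma_0a^2\le\ell^2/\mu$, then $R\le5\gamma\ell/\mu$. Theorem 4 thus applies for $\epsilon\le\mu/(5\gamma\ell^2)$.

On the other hand, in complex notation and with a common step, $\dot u=-\gamma(\mu-\mathrm i\sigma)x$. For $\epsilon=\mu/(\gamma\sigma^2)$, the closed loop has the periodic solution
$$x=e^{\mathrm i\gamma\sigma t},\qquad u=(1+\mathrm i\epsilon\gamma\sigma)x .$$
Hence, in this range of step sizes and for $\ell\ge2\mu$, the threshold in Theorem 4 is optimal up to a factor of $7$.

## 6 Conclusion

In strongly monotone Lipschitz games, the flow of [1] needs small step sizes only for robustness. With exact gradients it converges for all of them. With inexact gradients, its worst-case root-mean-square gain is of order (4). Our examples grow in dimension with the step sizes, and we leave open the corresponding law in a fixed dimension.

## Appendix A. Proof of Theorem 1

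We keep the error $e$ in the computation for later use. Let us define
$$v:=u+\dot u,\qquad H:=F(u)+A^\top\lambda,$$
$$r:=\Gamma^{-1}\dot u+H+e,\qquad\rho:=\dot\lambda/\gamma_0+b-A(u+2\dot u).$$
Since $\Omega$ is a product set, (3) is equivalent to $v\in\Omega$, $\lambda+\dot\lambda\ge0$ and
$$\langle r,v-v'\rangle\le0\ \ \forall v'\in\Omega,\qquad\langle\rho,\lambda+\dot\lambda-\lambda'\rangle\le0\ \ \forall\lambda'\ge0. \tag{A.1}$$
In particular, for $e=0$ the equilibria of (3) are the solutions to (2).

Fix a center $\bar u\in\Omega$, $\bar\lambda\ge0$ such that $\bar s:=b-A\bar u\ge0$ and $\langle\bar s,\bar\lambda\rangle=0$. Put $\tilde u:=u-\bar u$, $\tilde\lambda:=\lambda-\bar\lambda$ and $\bar H:=F(\bar u)+A^\top\bar\lambda$. With the regularized gap function [8]
$$g:=\max_{y\in\Omega}\Big\{\langle H,u-y\rangle-\tfrac12\|u-y\|^2_{\Gamma^{-1}}\Big\},$$
our Lyapunov function is
$$V:=4g+\tfrac12\|\tilde u\|^2_{\Gamma^{-1}}+V_\lambda,\qquad V_\lambda:=\tfrac1{2\gamma_0}\|\tilde\lambda\|^2+2\langle\bar s,\lambda\rangle-2\langle\tilde\lambda,A\tilde u\rangle .$$

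**Lemma 1.** *On $\Omega\times\mathbb R^q_{\ge0}$,*
$$V\ge2\mu\|\tilde u\|^2+2\langle\bar H,\tilde u\rangle+\tfrac1{2\gamma_0}\|\tilde\lambda\|^2. \tag{A.2}$$
*Along (3), for almost all $t$ and with $R$ as in (6),*
$$\dot V\le-\tfrac\mu2\big(\|\tilde u\|^2+4\|\dot u\|^2-R^2\|e\|^2\big)-\tfrac1{\gamma_0}\|\dot\lambda\|^2-\langle\bar H,\tilde u\rangle-\langle\bar s,\lambda\rangle. \tag{A.3}$$

*Proof.* Strong monotonicity gives
$$\langle H,\tilde u\rangle\ge\mu\|\tilde u\|^2+\langle\bar H,\tilde u\rangle+\langle\tilde\lambda,A\tilde u\rangle. \tag{A.4}$$
The choice $y=(u+\bar u)/2$ gives $4g\ge2\langle H,\tilde u\rangle-\frac12\|\tilde u\|^2_{\Gamma^{-1}}$, and (A.2) follows.

*Primal term:* The function $g$ is continuously differentiable in $(u,H)$, and its maximizer is $y=\mathrm{proj}_\Omega(u-\Gamma H)$. Let $w:=y-v$. Both $\mathrm{proj}_{\Omega_i}$ and $\mathrm{Id}-\mathrm{proj}_{\Omega_i}$ are nonexpansive, so $\|w\|\le\gamma\|e\|$ and $\|\Gamma^{-1}w-e\|\le\|e\|$. By Danskin's formula,
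$$\dot g=-\langle\dot H,\dot u+w\rangle+\langle r+\Gamma^{-1}w-e,\dot u\rangle .$$
Add (A.1) for $v'=\bar u$ to three times (A.1) for $v'=u$. This gives $4\langle r,\dot u\rangle\le-\langle r,\tilde u\rangle$. Therefore,
$$\tfrac d{dt}\big(4g+\tfrac12\|\tilde u\|_{\Gamma^{-1}}^2\big)\le-\langle H,\tilde u\rangle-4\langle\dot H,\dot u\rangle+\|e\|\big(\|\tilde u\|+4\|\dot u\|+4\gamma\|\dot H\|\big). \tag{A.5}$$
Moreover, $\langle\dot H,\dot u\rangle\ge\mu\|\dot u\|^2+\langle\dot\lambda,A\dot u\rangle$ and $\|\dot H\|\le\ell\|\dot u\|+a\|\dot\lambda\|$.

*Dual term:* Adding (A.1) for $\lambda'=\bar\lambda$ and for $\lambda'=\lambda$ gives $\langle\rho,\tilde\lambda+2\dot\lambda\rangle\le0$, that is,
$$\dot V_\lambda\le-\tfrac2{\gamma_0}\|\dot\lambda\|^2-\langle\bar s,\lambda\rangle+\langle\tilde\lambda,A\tilde u\rangle+4\langle\dot\lambda,A\dot u\rangle. \tag{A.6}$$

*Complete function:* Add (A.5) and (A.6), and use (A.4). Both cross terms cancel, and we obtain
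$$\begin{aligned}\dot V\le{}&-\mu\|\tilde u\|^2-4\mu\|\dot u\|^2-\tfrac2{\gamma_0}\|\dot\lambda\|^2-\langle\bar H,\tilde u\rangle-\langle\bar s,\lambda\rangle\\&+\|e\|\big(\|\tilde u\|+4(1+\gamma\ell)\|\dot u\|+4\gamma a\|\dot\lambda\|\big).\end{aligned}$$
Young's inequality, with half of each negative square, yields (A.3). ∎

*Boundedness:* Take the center $(\hat u,0)$, for which $\bar s>0$. The function $V$ is continuous, and it is radially unbounded by (A.2). The right-hand side of (A.3) is negative outside a compact set. Hence $(u,\lambda)$ is bounded, and by (3) so is its derivative.

*Averages:* Take as center a solution to (2), so that $\langle\bar H,\tilde u\rangle\ge0$. Averaging (A.3) gives
$$\|u-u^*\|_{\rm rms}\le R\|e\|_{\rm rms},\qquad\|\dot u\|_{\rm rms}\le\tfrac12R\|e\|_{\rm rms}. \tag{A.7}$$

*Convergence:* Let $e=0$. By (A.2) and (A.3), $(\dot u,\dot\lambda)$ is square integrable. Along some sequence of times tending to infinity, the derivative therefore tends to zero and the state converges. By continuity, the limit is an equilibrium, so it solves (2).

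Take this limit as the center. Then $V$ vanishes at the center and is nonincreasing, so $V\to0$. By (A.2), the whole trajectory converges. ∎

*Proof of Remark 2:* If $e$ is Lipschitz, include it in $H$ in the definition of $g$. Then $w=0$. With a solution to (2) as center, the same computation gives
$$\dot V\le-\mu(\|\tilde u\|^2+4\|\dot u\|^2)+\|e\|\|\tilde u\|+4\|\dot e\|\|\dot u\|.$$
Apply Young's inequality and average. ∎

## Appendix B. Proof of Theorem 2

Dividing $F,e,\lambda,\gamma_0$ by $\mu$ and multiplying $\Gamma$ by $\mu$ preserves (3). Thus, here and in Appendix C, we assume $\mu=1$. We set
$$k:=\gamma_0a^2,\qquad\phi:=\arccos(1/\ell),\qquad\alpha:=2\phi/\pi\in[0,1).$$
Then $\sigma=\tan\phi$, $p=(1+\alpha)/2$ and $\mathcal G_p=1+\gamma^p+\gamma\sqrt k$.

*Outline of the proof:* It suffices to attain each of the three terms with a separate game. Since $F$ is linear in all of them, we can scale $u,\lambda,e,\Omega,b$ by a common factor. We therefore only need to bound the ratio $\inf_t\|u-u^*\|/\sup_t\|e\|$. In each case we prescribe the orbit, and define $e$ so that (3) holds.

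*First term:* Take $F(u)=u$, $\Omega=\mathbb R$, $A=0$ and $b=1$. A constant error gives the solution $u=-e$, $\lambda=0$, with ratio $1$. This also covers the second term when $\gamma\le1$.

*Second term:* Let $\gamma>1$ and $n:=\lceil\gamma\rceil$, and consider the game in Section 5.2.

**Step 1: weights.** We find $\varpi\ge1$, $B>0$ and weights $0\le c_j\le Cj^{-1-\alpha}$ with $c_1>0$, all depending only on $\ell$, such that
$$\psi(\tau):=\ell\sum_{j=1}^nc_j\Big(\frac{\cos(\phi+j\tau)}j-\varpi\sin(\phi+j\tau)\Big)\ge\psi(0)-Bn^{-\alpha}\quad\forall\tau. \tag{B.1}$$
If $\alpha=0$, take $c_1=\varpi=1$, $B=4$ and all other weights zero.

If $\alpha>0$, write $(1-\zeta)^\alpha=\sum_{j\ge1}\beta_j(1-\zeta^j)$ for $|\zeta|\le1$. The binomial coefficients satisfy $0<\beta_j\le Cj^{-1-\alpha}$ and $\sum_j\beta_j=1$. Let $c_1:=\beta_1-\varepsilon$ with $0<\varepsilon<\beta_1$, and let $c_j:=\beta_j$ for $j\ge2$. The imaginary part of $e^{\mathrm i\phi}(1-e^{\mathrm i\tau})^\alpha$ gives, for $\tau\in[0,2\pi]$,
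$$\sum_{j\ge1}c_j\big(\sin\phi-\sin(\phi+j\tau)\big)=\big(2\sin\tfrac\tau2\big)^\alpha\sin\tfrac{\alpha\tau}2+\varepsilon\big(\sin(\phi+\tau)-\sin\phi\big). \tag{B.2}$$

Let $\tau_\circ:=\min\{\tau,2\pi-\tau\}$. We bound the two terms on the right of (B.2).

- On $[0,\frac\pi2-\phi]$, the first is nonnegative and the second is at least $\varepsilon c\tau$.
- On $[\frac\pi2-\phi,2\pi]$, the first is at least $c\tau_\circ$ and the second is at least $-\varepsilon\tau_\circ$.

For a small fixed $\varepsilon$, the sum in (B.2) is thus at least $\tau_\circ/\varpi$ for some $\varpi\ge1$. Moreover, $\sum_j\frac{c_j}j|\cos(\phi+j\tau)-\cos\phi|\le\tau_\circ$. Hence the series in (B.1), summed over all $j\ge1$, is minimal at $\tau=0$. Its tail beyond $n$ is at most $Cn^{-\alpha}$ in absolute value, which proves (B.1).

**Step 2: orbit and constraint set.** Let
$$x_j:=\sqrt{c_j/j}\ \ (j\le n),\qquad x_j:=n^{-1-\alpha/2}\ \ (n<j\le2n),\qquad v_j:=(1+\mathrm ij\varpi)x_j .$$
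Both agents follow $x(t):=(x_je^{\mathrm ij\varpi t})_{j\le2n}$, and $\lambda=0$. Along this orbit, the partial gradient of each agent is $\ell e^{-\mathrm i\phi}x(t)$.

Let $\Omega_1=\Omega_2$ be the convex hull of the curve $v(t):=x(t)+\dot x(t)=(v_je^{\mathrm ij\varpi t})_j$. This compact set contains the mean of $v$, which is zero, so $u^*=0$. It also contains $x(t)=\int_0^\infty e^{-s}v(t-s)\,ds$.

**Step 3: normal vector.** Let
$$r_j^0:=\ell e^{-\mathrm i\phi}x_j\ \ (j\le n),\qquad r_j^0:=-2Bn^{-1-\alpha}/\overline{v_j}\ \ (n<j\le2n).$$
With $K(\tau):=\frac1n\sum_{n<j\le2n}\cos j\tau$, we have
$$\Psi(\tau):=\mathrm{Re}\sum_j\overline{r_j^0}\,v_je^{\mathrm ij\tau}=\psi(\tau)-2Bn^{-\alpha}K(\tau).$$
Let $\tau_0\in[-\pi,\pi]$ minimize $\Psi$. From $\Psi(\tau_0)\le\Psi(0)$ and (B.1), we get $K(\tau_0)\ge\frac12$. Since $|K(\tau)|\le\pi/(n|\tau|)$ for $0<|\tau|\le\pi$, it follows that $|\tau_0|\le2\pi/n$.

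Put $r_j:=r_j^0e^{-\mathrm ij\tau_0}$ and $r(t):=(r_je^{\mathrm ij\varpi t})_j$. Then, for all $t$ and $s$,
$$\langle r(t),v(t+s)\rangle=\Psi(\tau_0+\varpi s)\ge\Psi(\tau_0)=\langle r(t),v(t)\rangle .$$
Hence (A.1) holds, and the orbit solves (3) when each agent has the error $r-\dot x/\gamma-\ell e^{-\mathrm i\phi}x$.

**Step 4: size of the error.** For $j\le n$, the $j$th component of the error has modulus at most
$$(\ell j|\tau_0|+j\varpi/\gamma)x_j\le Cjx_j/n .$$
For $j>n$, we have $|v_j|\ge n^{-\alpha/2}$, so the modulus is at most $Cn^{-1-\alpha/2}$. Therefore,
$$\|e(t)\|^2\le Cn^{-2}\sum_{j\le n}jc_j+Cn^{-1-\alpha}\le C\gamma^{-1-\alpha}.$$
Since $\|x(t)\|\ge\sqrt{c_1}$, the ratio is at least $c\gamma^p$.

*Third term:* Consider the game in Section 5.1 with $q\ge k+1/k$. In the coordinates $y=Ou$, $\nu=a\lambda$ and $e'=Oe$, (3) splits into $q$ copies of
$$\dot y=-\gamma(y+\nu+e'),\qquad\dot\nu=\max\{-\nu,\;k(y+2\dot y)\}. \tag{B.3}$$

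Divide each period of length $T_0$ into a first phase of relative length $\theta:=1/(1+k)$ and a second phase. Let $\nu(0)=1$, and define $\nu$ and an auxiliary signal $w$ as follows.

- In the first phase, $\dot\nu=k\nu$ and $w:=\nu$.
- In the second phase, $\dot\nu=-\nu$ and $w:=-1-2/k$.

Since $k\theta=1-\theta$, both signals are periodic. Let $y$ be the periodic solution to $2\dot y+y=w$, and let $e':=-\dot y/\gamma-y-\nu$. For small $T_0$ we have $\nu\le2$, so (B.3) holds in both phases.

As $T_0\to0$, $\nu\to1$ uniformly, and the mean of $w$ tends to $\theta-(1-\theta)(1+2/k)=-1$. Thus $y\to-1$ uniformly. Consequently, $\dot y\to1$ in the first phase and $\dot y\to-1/k$ in the second.

Delay the $j$th copy by $jT_0/q$. At any time, at most $\theta q+1$ copies are in the first phase, and at most $(1-\theta)q+1$ are in the second. Hence, uniformly in $t$,
$$\gamma^2\|e\|^2\le\frac qk+1+\frac1{k^2}+o(1)\le\frac{2q}k+o(1),\qquad\|u\|^2=q+o(1).$$
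For small $T_0$, the ratio is at least $\frac12\gamma\sqrt k$.

Finally, the games for the first and third terms are potential. So is the game for the second term when it is built with $\ell=1$, which gives the claim for $\mathcal G_{1/2}$. ∎

## Appendix C. Proof of Theorem 3

Boundedness was shown in Appendix A. With $\mu=1$, we have $R\le C(1+\gamma+\gamma\sqrt k)$. If $\gamma\le1$ or $k\ge1$, then (A.7) already proves both claims. We therefore assume $\gamma>1$ and $k<1$. With a solution to (2) as center, (A.7) gives
$$\|\tilde u\|_{\rm rms}+\|\dot u\|_{\rm rms}\le C\gamma\|e\|_{\rm rms}. \tag{C.1}$$
We first take $\ell>1$ and treat potential games, including $\ell=1$, at the end.

*Outline of the proof:* We test (A.1) against future values of $v$. The weights form a Zames–Falb multiplier of fractional order $\alpha$, whose phase offsets the angle $\phi$ of the pseudo-gradient. We bound the dual contribution through (C.1), and the rest in the frequency domain.

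*Multiplier:* For $\Lambda\ge1$, to be chosen below, let
$$M(\omega):=\Big(\frac{1-\mathrm i\omega}{1-\mathrm i\omega/\Lambda}\Big)^\alpha,\qquad X(\omega):=(1+\mathrm i\omega)M(\omega)=:P(\omega)+\mathrm iQ(\omega).$$
Denote the fraction by $\zeta$. Then $\zeta^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac\zeta{\zeta+s}s^{\alpha-1}ds$. With $b_s:=\frac{1+s}{1+s/\Lambda}\in[1,\Lambda]$,
$$\frac\zeta{\zeta+s}=\frac1{1+s}+\Big(\frac1{1+s/\Lambda}-\frac1{1+s}\Big)\int_0^\infty(1-e^{\mathrm i\omega\tau})\,b_se^{-b_s\tau}d\tau .$$
Hence there is a nonnegative, nonincreasing, exponentially decaying function $h$ such that
$$M=1+\int_0^\infty(1-e^{\mathrm i\omega\tau})h\,d\tau,\qquad P=1+\int_0^\infty(1-\cos\omega\tau)(h-h')\,d\tau. \tag{C.2}$$
The second formula follows from the first by integration by parts. Since $\int_0^\infty\tau h\,d\tau=|M'(0)|\le1$ and $|M|\le1+|\omega|$, we also have
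$$|X(\omega)-1|\le|\omega|(2+|\omega|). \tag{C.3}$$

Let $\tilde v:=\tilde u+\dot u$, and define
$$\xi(t):=\tilde v(t)+\int_0^\infty\big(\tilde v(t)-\tilde v(t+\tau)\big)h(\tau)\,d\tau,$$
$$\eta(t):=\tilde u(t)-\int_0^\infty h(\tau)\int_t^{t+\tau}\tilde v(s)\,ds\,d\tau .$$
Both signals are bounded, and $\xi=\tilde u+\dot\eta$. By (A.1) with $v'=u^*$ and $v'=v(t+\tau)$, we have $\langle r,\xi\rangle\le0$. Here
$$r=\Gamma^{-1}\dot u+\tilde u+F_0+e+\bar H+A^\top\tilde\lambda,\qquad F_0:=F(u^*+\tilde u)-F(u^*)-\tilde u .$$

*Dual term:* Below, $O(1)$ denotes quantities bounded uniformly in $T$. Since $\langle\bar H,\tilde u\rangle\ge0$, we have $\int_0^T\langle\bar H,\xi\rangle\ge-O(1)$. Integration by parts and (A.6) give
$$\begin{aligned}\int_0^T\langle\tilde\lambda,A\xi\rangle&\ge\int_0^T\Big(\tfrac2{\gamma_0}\|\dot\lambda\|^2-\langle\dot\lambda,A(\eta+4\dot u)\rangle\Big)-O(1)\\&\ge-\frac k8\int_0^T\|\eta+4\dot u\|^2-O(1).\end{aligned}$$
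Therefore,
$$\int_0^T\langle\Gamma^{-1}\dot u+\tilde u+F_0+e,\xi\rangle\le\frac k8\int_0^T\|\eta+4\dot u\|^2+O(1). \tag{C.4}$$

*Primal term:* Multiply $\tilde u$ by a $1$-Lipschitz cutoff that equals one on $[1,T-1]$ and vanishes outside $[0,T]$. Recompute $\dot u,F_0,\xi,\eta$ from the result, and set $e=0$ outside $[0,T]$. All signals are bounded and $h$ decays exponentially. Hence (C.4) remains valid, with integrals over $\mathbb R$ and another $O(1)$.

Let $U,Y,E$ be the unitary Fourier transforms of these $\tilde u,F_0,e$. The transform of $\xi$ is $XU$, and that of $\eta$ is $(X-1)U/(\mathrm i\omega)$.

By Standing Assumption 2, the map $\tilde u\mapsto F_0$ is monotone and $\sigma$-Lipschitz, and it vanishes at zero. By Plancherel's theorem, the weight $1-\cos\omega\tau$ corresponds to half the inner product of increments over time $\tau$. Since $h-h'\ge0$, (C.2) gives
$$\int P\,\mathrm{Re}(Y^*U)\ge0,\qquad\int P\|Y\|^2\le\sigma^2\int P\|U\|^2 .$$
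Consequently,
$$\int\langle F_0,\xi\rangle\ge-\int|Q|\,\|Y\|\,\|U\|\ge-\frac12\int\Big(P+\frac{\sigma^2Q^2}P\Big)\|U\|^2 .$$

For $\omega\ge0$, the argument of $X$ is
$$\vartheta=(1-\alpha)\arctan\omega+\alpha\arctan(\omega/\Lambda)\in[0,\tfrac\pi2).$$
Thus $\omega Q\ge0$ for all $\omega$, and $\int\langle\Gamma^{-1}\dot u,\xi\rangle\ge\gamma^{-1}\int\omega Q\|U\|^2$. With (C.3), inequality (C.4) becomes
$$\int D\|U\|^2\le\int|X|\,\|E\|\,\|U\|+Ck\int(1+\omega^2)\|U\|^2+O(1), \tag{C.5}$$
where
$$D:=\frac12\Big(P-\frac{\sigma^2Q^2}P\Big)+\frac{\omega Q}\gamma .$$

*Frequency weight:* We claim that $\Lambda$ can be chosen so that
$$D\ge c,\qquad|X|^2\le C\gamma^{1+\alpha}D. \tag{C.6}$$
By symmetry, let $\omega\ge0$. Put $\theta_1:=(1-\alpha)\operatorname{arccot}\omega$ and $\theta_2:=\alpha\arctan(\omega/\Lambda)$. Then $\vartheta+\phi=\frac\pi2-\theta_1+\theta_2$, so
$$P-\frac{\sigma^2Q^2}P=\ell\,|X|\,\sin(\theta_1-\theta_2)\,(1+\sigma\tan\vartheta).$$
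We use $\sin(\theta_1-\theta_2)\ge\sin\theta_1-\theta_2$ and two estimates.

- By concavity, $\sin\theta_1\ge(1-\alpha)/\sqrt{1+\omega^2}$. Since $|M|\ge1$, this gives $|X|\sin\theta_1\ge1-\alpha$.
- We have $\frac\pi2-\vartheta\ge\alpha\operatorname{arccot}(\omega/\Lambda)\ge\alpha/(1+\omega/\Lambda)$. Hence $\tan\vartheta\le(1+\omega/\Lambda)/\alpha$, and $\theta_2(1+\sigma\tan\vartheta)\le C\omega/\Lambda$.

It follows that
$$D\ge\frac{1-\alpha}2+\omega|X|\Big(\frac{\sin\vartheta}\gamma-\frac C\Lambda\Big),$$
with $C$ independent of $\Lambda$. Choose $\Lambda=C_1\gamma$, where $C_1$ is large and depends only on $\ell$.

For $\omega\le1$, we have $|X|\le2$, and so $D\ge c$. For $\omega\ge1$, we have $\sin\vartheta\ge\sin\frac{(1-\alpha)\pi}4$, and so $D\ge c(1+\omega|X|/\gamma)$, while $|X|\le2\Lambda^\alpha\omega$. Both cases give (C.6).

*Complete bound:* By Young's inequality and (C.6),
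$$|X|\,\|E\|\,\|U\|\le\tfrac12D\|U\|^2+C\gamma^{1+\alpha}\|E\|^2 .$$
Insert this in (C.5), divide by $T$, let $T\to\infty$ and use (C.1). We obtain
$$\|\tilde u\|_{\rm rms}^2\le C(\gamma^{1+\alpha}+k\gamma^2)\|e\|^2_{\rm rms},$$
which is the claimed bound.

*Potential games:* Take $h=0$, so that $X=1+\mathrm i\omega$ and $\xi=\tilde u+\dot u$. Now $\langle F_0,\dot u\rangle$ is a time derivative, so $\int\langle F_0,\xi\rangle\ge0$ for the truncated signals. Hence (C.5) holds with $D=1+\omega^2/\gamma$. This weight satisfies (C.6) with $\alpha=0$, and the last step gives the bound with $\mathcal G_{1/2}$. ∎

## Appendix D. Proof of Theorem 4

By (5) and Young's inequality,
$$\dot W\le-\frac\kappa{2\epsilon}\|z\|^2+\frac{\epsilon L_1^2}{2\kappa}\|\dot u\|^2 .$$
Averaging, and using (A.7) and the bound on $\epsilon$, we obtain
$$\|z\|_{\rm rms}\le\frac{\epsilon L_1}\kappa\|\dot u\|_{\rm rms}\le\frac{\epsilon L_1R}{2\kappa}\|e\|_{\rm rms}\le\frac1{2L_2}\|e\|_{\rm rms}.$$
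The second inequality in (5) then gives $\|e\|_{\rm rms}\le\delta+\frac12\|e\|_{\rm rms}$. Since $e$ is bounded, $\|e\|_{\rm rms}\le2\delta$. The bound on $z$ follows, and Theorem 3 gives the bound on $u-u^*$. ∎
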